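\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}

\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Dr}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}

\title{Facility Leasing with Submodular Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic $2.58$-approximation algorithm for metric facility leasing when the
unserved clients incur a nonnegative submodular penalty, given by a value oracle. Lease
prices may depend on the starting time. The published ratios are $3$ for linear penalties and
$3.5277$ for monotone submodular penalties. The factor on the leasing and penalty costs can
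be lowered to $\rho^*+\eps$, where $\rho^*=1/(1-e^{-1/2})\approx2.5415$, if a factor
$O(\log(1/\eps))$ is allowed on the connection cost. Both results hold for a class of
availability patterns wider than intervals. For that wider class, we prove that no algorithm
making polynomially many oracle queries achieves a factor below~$\rho^*$.
\end{abstract}

\section{Introduction}

Metric facility location asks for a set of facilities that minimizes the opening costs plus
the distances from the clients to their nearest open facilities. Its approximability is now
settled. The lower bound $1.463\ldots$ of Guha and Khuller~\cite{GK} is matched by an
algorithm of Hajiaghayi, Mahdian and Mirrokni~\cite{HMM}, which builds on work of
OpenAI~\cite{OAI}.

With penalties, a solution may reject some clients and pay for doing so. Charikar
\emph{et al.}~\cite{CKMN} introduced the \emph{linear} case, in which each client has its
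own penalty. Hayrapetyan, Swamy and Tardos~\cite{HST} let the penalty be a \emph{submodular}
function of the rejected set, which allows for losses that are shared by a group of clients.
Li \emph{et al.}~\cite{LDXX} gave a $2$-approximation for monotone submodular penalties.

In facility leasing, every client appears at some instant, and a facility is rented for an
interval of time. The model goes back to Anthony and Gupta~\cite{AG}, and Nagarajan and
Williamson~\cite{NW} obtained a $3$-approximation. De Lima, San Felice and Lee~\cite{LSL}
proved that ratio $3$ can be kept in the presence of linear penalties. For monotone
submodular penalties they derived ratio $3.5277$ from a general reduction of~\cite{LDXX}. We
know of no better published ratio for either kind of penalty.

This paper treats the {\bf facility leasing problem with submodular penalties}
(\textsc{SPFLe}). We prove that it has a deterministic $2.58$-approximation
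(Theorem~\ref{thm:main}). The penalty function must be nonnegative and submodular, but need
not be monotone, and every lease may have its own price. Thus the theorem of~\cite{LSL}
extends from linear to submodular penalties, and does so with a smaller ratio. We have not
tried to optimize the constant for the linear special case.

The only fact about time that we use is that, among three intervals with a common point, one
lies in the union of the other two. For availability patterns with this property we determine
the best possible factor on the leasing and penalty costs. It is
\[
 \rho^*:=\frac1{1-e^{-1/2}}=2.5414\ldots,
\]
in the following sense. Factor $\rho^*+\eps$ is achievable together with a constant factor on
the connection cost (Theorem~\ref{thm:bi}). No factor below $\rho^*$ is achievable with
polynomially many oracle queries, whatever constant is allowed on the connection cost
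(Theorem~\ref{thm:lb}). In particular, $2.58$ is within $0.04$ of the best ratio for this
class. The lower bound uses patterns that are not intervals, so it leaves open whether
intervals admit a ratio below~$\rho^*$.

The reduction of~\cite{LDXX}, which extends one of Geunes \emph{et al.}~\cite{GLRS}, rejects
the clients whose fractional rejection exceeds a random threshold. It turns an LP-relative
$\beta$-approximation into a $(1-e^{-1/\beta})^{-1}$-approximation, so it would need
$\beta<2.04$ to give our ratio. We keep the threshold, but we serve the remaining clients with
a guarantee that differs from client to client. A client whose scaled fractional coverage is
$2+\xi$, with $0<\xi\le1$, pays $1+1/(2\xi)$ times its mean fractional distance. This factor
is large only when the threshold falls close to the client's own rejection value, which is
rare.

To obtain this guarantee, we maximize a logarithmic objective, as in Eisenberg and
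Gale~\cite{EG}, over dual constraints of the kind used by Jain and Vazirani~\cite{JV}. We then
run a non-oblivious local search~\cite{KMSV} on the tight leases. Its analysis weighs the
moves by the rates of a random process that adds and removes leases. Opening facilities at
random rates while removing nearby ones is also the idea of the iterative rounding of Byrka
\emph{et al.}~\cite{BGH}. The observation that two intervals through a point make the others
redundant underlies the $2$-approximation for priority line cover of Chakrabarty, Grant and
K\"onemann~\cite{CGK}.

\section{Notation and Problem Definition}

A client $j$ has a point $p_j$ and an instant $t_j$. A lease $f$ has a point $p_f$, a price
$\gamma_f\ge0$, and a nonempty set $I_f$ of client instants at which it is available. The
points lie in a metric space with distance $d$. We write $d(f,g):=d(p_f,p_g)$ for two leases,
and
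\[
 d(j,f):=\begin{cases} d(p_j,p_f)&\text{if }t_j\in I_f,\\ \infty&\text{otherwise.}\end{cases}
\]
For a set $X$ of leases, let $\gamma(X):=\sum_{f\in X}\gamma_f$ and
$d(j,X):=\min_{f\in X}d(j,f)$. We put $(u)_+:=\max\{u,0\}$. All data are rational.

We assume the following \emph{three-lease property}.
\begin{equation}\label{eq:three}\tag{T}
 \parbox{0.82\textwidth}{If three leases are available at a common instant, then the
 availability set of one of them is contained in the union of the other two sets.}
\end{equation}
Intervals satisfy~\eqref{eq:three}: take one that starts first and one that ends last. So do
arcs of a circle, which model periodic time.

\begin{problem}[\textsc{SPFLe}]
We are given a finite list $\Fcal$ of leases satisfying~\eqref{eq:three}, a set $D$ of $n$
clients, the distances between their points, and a value oracle for a submodular function
$\pi:2^D\to\mathbb{Q}_+$ with $\pi(\emptyset)=0$. A solution $O=(X,Z)$ buys the leases in
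$X\subseteq\Fcal$ and rejects the clients in $Z\subseteq D$. We seek to minimize
$F(O)+C(O)+P(O)$, where
\[
 F(O):=\gamma(X),\qquad C(O):=\sum_{j\notin Z}d(j,X),\qquad P(O):=\pi(Z).
\]
\end{problem}

In the problem of~\cite{LSL}, $\pi(Z)=\sum_{j\in Z}\pi_j$, and each facility offers $K$ lease
lengths at prices that do not depend on the starting time. As observed there, leases may be
assumed to start at client instants. This gives a list of at most $Kn$ leases per facility,
so that problem is a special case of \textsc{SPFLe}.

\section{Primal-Dual Formulation}

Fix rational constants $\Gamma\ge1$ and $0<\eps\le1/10$. The main theorem uses $\Gamma=1$.

\begin{itemize}
\item Primal relaxation. For $z\in[0,1]^D$, let $Z_\theta:=\{j:z_j>\theta\}$, and let
$\hat\pi(z):=\int_0^1\pi(Z_\theta)\,d\theta$ be the Lov\'asz extension of $\pi$. With a
variable $x_{jf}$ whenever $t_j\in I_f$, consider
\begin{equation}\label{eq:P}\tag{P}
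\begin{aligned}
 \text{minimize}\quad&\sum_f\gamma_fy_f+\Gamma\sum_{j,f}d(j,f)\,x_{jf}+\hat\pi(z)\\
 \text{subject to}\quad&\sum_fx_{jf}+z_j=1\quad\forall j,\qquad
   x_{jf}\le y_f\quad\forall j,f,\qquad x,y,z\ge0.
\end{aligned}
\end{equation}
The function $\hat\pi$ is convex and piecewise linear, and a subgradient can be found with $n$
oracle calls~\cite{Lov}. Hence the ellipsoid method solves~\eqref{eq:P} exactly in polynomial
time~\cite{GLS}. We fix an optimum $(x,y,z)$ and write its value as $L=F+\Gamma C+P$, term by
term. Every solution $O$ gives a feasible point, so
\begin{equation}\label{eq:relax}
 L\le F(O)+\Gamma C(O)+P(O).
\end{equation}

\item Dual program for a set $S$ of served clients. Each $j\in S$ comes with a \emph{surplus}
$\xi_j\in[\eps,1]$, from which we define
\begin{equation}\label{eq:param}
 c_j:=1+\frac1{2\xi_j},\qquad \mu_j:=\frac{2+\xi_j}{c_j},\qquad
 w_j:=\begin{cases}(1+2\xi_j)/4&\text{if }\mu_j\le1,\\ 1/2&\text{if }\mu_j>1,\end{cases}
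 \qquad \kappa_j:=\frac{\xi_j}{w_j}.
\end{equation}
Since $\mu_j=2\xi_j(2+\xi_j)/(1+2\xi_j)$ and $\xi_j\le1$, we have $2\xi_j\le\mu_j\le2$. It
follows that $w_j\le1/2$ and $\kappa_j\le2$. The program is
\begin{equation}\label{eq:D}\tag{D}
\begin{aligned}
 \text{maximize}\quad&\sum_{j\in S}\frac{\kappa_j}{\mu_j}\,U(\alpha_j)\\
 \text{subject to}\quad&\sum_{j\in S}\Bigl(\alpha_j-\frac{d(j,f)}{\mu_j}\Bigr)_+\le\gamma_f
   \quad\forall f,\qquad \alpha\ge0.
\end{aligned}
\end{equation}
Here $U$ is a piecewise linear substitute for the logarithm, defined when $L>0$. Let
$d_0:=\eps L/(\Gamma n)$ and $a_i:=(1+\eps)^id_0/4$ for $i\ge0$, up to the first term that
exceeds $3L/\eps$. The function $U$ is continuous and has slope $1/a_i$ on $[a_i,a_{i+1}]$,
and its first and last pieces are extended linearly. Thus~\eqref{eq:D} is a linear program of
polynomial size.

(Client $j$ offers $(\alpha_j-d(j,f)/\mu_j)_+$ toward the price of $f$, so it pays only for
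leases closer than $R_j:=\mu_j\alpha_j$. A lease is \emph{tight} if the offers add up to its
price. The logarithm ensures that the total Lagrange multiplier of the leases around $j$ is
about $\kappa_j/R_j$.)
\end{itemize}

\section{Algorithm}

Given $S$, the surpluses and $\alpha$, define for a set $X$ of leases
\begin{gather*}
 \cost_S(X):=\gamma(X)+\sum_{j\in S}d(j,X),\qquad A:=\sum_{j\in S}(2+\xi_j)\alpha_j,\\
 N_j(X):=|\{f\in X:d(j,f)<R_j\}|,\qquad E_j(X):=(d(j,X)-R_j)_+.
\end{gather*}
Let $W_j(X):=0$ if $N_j(X)\le2$, and $W_j(X):=w_j+(N_j(X)-3)/2$ otherwise. The local search is
guided by the potential
\[
 \Phi(X):=\sum_{j\in S}\Phi_j(X),\qquad
 \Phi_j(X):=R_j\alpha_j\,W_j(X)+\frac{R_j}{\kappa_j}\,E_j(X).
\]
It is nonnegative, and it is finite exactly when $X$ has an available lease for every client
of~$S$.

\begin{center}
\begin{minipage}{0.95\textwidth}
\begin{tabbing}
00\quad\=\quad\=\quad\=\kill
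{\bf Algorithm} \textsc{Threshold-Search}$(\Gamma,\eps)$\\[2pt]
01\>solve \eqref{eq:P}, obtaining $(x,y,z)$ and $L$\\
02\>if $L=0$ then return $(\{f:y_f>0\},Z_0)$\\
03\>add $d_0$ to the distance between any two distinct members of $D\cup\Fcal$\\
04\>for every $\theta\in\{0\}\cup\{z_j:j\in D\}$ and $\sigma\in\eps\mathbb{Z}\cap(2,4]$
    with $\sigma(1-\theta)\ge2+\eps$ do\\
05\>\>$S\leftarrow D\setminus Z_\theta$, and
    $\xi_j\leftarrow\min\{1,\ \sigma(1-z_j)-2\}$ for $j\in S$\\
06\>\>solve \eqref{eq:D}, and let $T$ be the set of tight leases\\
07\>\>$X\leftarrow T$\\
08\>\>while $\cost_S(X)>(1+2\eps)A$ do\\
09\>\>\>add to $X$ or remove from $X$ one lease of $T$, so as to minimize $\Phi$\\
10\>\>record the candidate $(X,Z_\theta)$\\
11\>return the cheapest candidate
\end{tabbing}
\end{minipage}
\end{center}

Line~02 returns a solution of cost zero. Indeed, $Z_\theta=Z_0$ for all small $\theta>0$, so
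$\hat\pi(z)=0$ forces $\pi(Z_0)=0$. Line~03 preserves the triangle inequality and only raises
costs. Its purpose is to bound the number of local steps.

The outer loop tries every rejection threshold $\theta$ and every scale $\sigma$ on a grid. Its
condition guarantees $\xi_j\ge\eps$ and $1-z_j>1/2$ for all $j\in S$. The inner loop starts
from all tight leases and balances two quantities. The term $W_j$ grows when client $j$ pays
for more than two leases. The term $E_j$ grows when $j$ has to travel beyond its radius $R_j$.

\section{Analysis}

Assume $L>0$. From now on, $d$ denotes the distances after line~03, while $F$, $C$, $P$ and $L$
keep their original values. Put $C_j:=\sum_fd(j,f)x_{jf}$. Then
\begin{equation}\label{eq:Cj}
 \sum_{j\in D}C_j\le C+nd_0=C+\eps L/\Gamma .
\end{equation}
We first study one pass of the outer loop, and then average over the passes. If $S$ is empty,
then $\cost_S(T)=0$ and the inner loop is skipped. So let $S\neq\emptyset$.

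We begin with the property of $\alpha$ that comes from the logarithmic objective.

\begin{lemma}\label{lem:rates}
For every $j\in S$ we have $d_0\le R_j\le5L$. There are numbers $b_f\in[0,2/d_0]$, for
$f\in T$, such that every $j\in S$ satisfies
\begin{equation}\label{eq:rates}
 \sum_{f\in T:\,d(j,f)<R_j}b_f\le(1+\eps)\frac{\kappa_j}{R_j}
 \qquad\text{and}\qquad
 \sum_{f\in T:\,d(j,f)\le R_j}b_f\ge\frac{\kappa_j}{R_j}.
\end{equation}
\end{lemma}

\begin{proof}
Feasibility in~\eqref{eq:D} gives $R_j\le2\gamma_f+d(j,f)$ for every $f$. Averaging with the
weights $x_{jf}/(1-z_j)$ gives $R_j\le2(2F+C)+d_0\le5L$. In particular,~\eqref{eq:D} is
bounded. If $R_j<d_0$, then $j$ offers nothing to any lease, and raising $\alpha_j$ slightly
would improve the objective. Hence $R_j\ge d_0$.

As $2\eps\le\mu_j\le2$, we get $d_0/2\le\alpha_j<3L/\eps$. On this range, every supergradient
$u_j$ of $U$ at $\alpha_j$ lies in $[1/\alpha_j,(1+\eps)/\alpha_j]$. Let $b_f\ge0$ be optimal
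multipliers for the constraints of~\eqref{eq:D}. They vanish outside $T$. The optimality
condition for $\alpha_j>0$ says that, for some supergradient $u_j$,
\[
 \frac{\kappa_j}{\mu_j}\,u_j=\sum_fb_f\,\zeta_{jf},
\]
where $\zeta_{jf}=1$ if $d(j,f)<R_j$, $\zeta_{jf}=0$ if $d(j,f)>R_j$, and $\zeta_{jf}\in[0,1]$
otherwise. This implies~\eqref{eq:rates}. Finally, $\kappa_j/R_j\le2/d_0$, so replacing $b_f$
by $\min\{b_f,2/d_0\}$ preserves both inequalities.
\end{proof}

Now fix $X\subseteq T$ with $\Phi(X)<\infty$. For $g\in X$, let
\[
 \Delta_g:=\max_{t\in I_g}\ \min\{d(g,h):h\in X\setminus\{g\},\ t\in I_h\}\ \in[d_0,\infty].
\]
By the triangle inequality, removing $g$ moves no client by more than $\Delta_g$. The next
lemma is the only place where~\eqref{eq:three} is used.

\begin{lemma}\label{lem:redundant}
Let $g_1,\dots,g_N\in X$ be distinct leases at finite distances $d_1\le\dots\le d_N$ from a
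client~$j$. Then there are distinct leases $h_3,\dots,h_N$ among them with
$\Delta_{h_i}\le d_{i-1}+d_i$.
\end{lemma}

\begin{proof}
We maintain a pair of leases, initially $\{g_1,g_2\}$. For $i=3,\dots,N$, add $g_i$ to the
pair. The three leases are available at $t_j$, so by~\eqref{eq:three} one of them is covered in
time by the other two. Call it $h_i$, and keep the other two as the new pair. Any two of
$g_1,\dots,g_i$ are within distance $d_{i-1}+d_i$ of each other, which gives the bound.
\end{proof}

We weigh the addition of $f$ by $b_f$, and the removal of $g$ by $1/\Delta_g$. For a function
$\Psi$ on sets of leases, define its \emph{drift} at $X$ by
\[
 \Dr\Psi:=\sum_{f\in T}b_f\bigl(\Psi(X\cup\{f\})-\Psi(X)\bigr)
 +\sum_{g\in X:\,\Delta_g<\infty}\frac{\Psi(X\setminus\{g\})-\Psi(X)}{\Delta_g}.
\]
All leases of $X$ are tight, so $\cost_S(X)=\sum_{j\in S}\cost_j$, where
\[
 \cost_j:=d(j,X)+\sum_{g\in X}\Bigl(\alpha_j-\frac{d(j,g)}{\mu_j}\Bigr)_+ .
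\]

\begin{lemma}\label{lem:client}
Every $j\in S$ satisfies $\cost_j+\Dr\Phi_j\le(1+\eps)(2+\xi_j)\alpha_j$.
\end{lemma}

\begin{proof}
We omit the index $j$ from the parameters, and write $N$ and $E$ for $N_j(X)$ and $E_j(X)$.

First consider $E_j$. Adding a lease within distance $R$ brings it to zero, and no addition
raises it. A removal raises it only if the removed lease $g$ is the unique nearest one, and
then by at most $\Delta_g$. If $N\ge2$, no single removal raises it. By~\eqref{eq:rates},
\begin{equation}\label{eq:driftE}
 \frac R\kappa\,\Dr E_j\le\frac R\kappa-E\quad\text{if }N\le1,
 \qquad\text{and}\qquad \Dr E_j\le0\quad\text{if }N\ge2.
\end{equation}
Let $s_1R\le\dots\le s_NR$ be the distances from $j$ to the leases of $X$ that are closer than
$R$, so that $0<s_i<1$. If $N\ge1$, then
\begin{equation}\label{eq:share}
 \cost_j/\alpha=N-Y,\qquad\text{where }Y:=(1-\mu)s_1+s_2+\dots+s_N .
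\end{equation}

\emph{Case $N\le1$.} No single move changes $W_j$. If $N=0$, then $\cost_j=\mu\alpha+E$. If
$N=1$, then $E=0$ and $\cost_j\le\max\{1,\mu\}\,\alpha$. In both cases~\eqref{eq:driftE} gives
\[
 (\cost_j+\Dr\Phi_j)/\alpha\le\max\{1,\mu\}+\mu/\kappa .
\]
By~\eqref{eq:param}, the right side equals $1+(2+\xi)/2$ when $\mu\le1$, and it equals
$\mu c=2+\xi$ when $\mu>1$.

\emph{Case $N=2$.} Since $\mu\le2$, we have $Y\ge0$ and $\cost_j\le2\alpha$. Only the addition
of a lease closer than $R$ changes $W_j$, and it adds $w$. By~\eqref{eq:rates},
$R\alpha\,\Dr W_j\le(1+\eps)\kappa w\alpha=(1+\eps)\xi\alpha$. Together
with~\eqref{eq:driftE}, this proves the claim.

\emph{Case $N=k+2$ with $k\ge1$.} Adding a lease closer than $R$ raises $W_j$ by at most $1/2$.
Removing such a lease lowers $W_j$ by $w'$, where $w':=w$ if $k=1$ and $w':=1/2$ otherwise. Put
\[
 Q:=\sum_{i=3}^N\frac1{s_{i-1}+s_i},\qquad Y':=\sum_{i=3}^N(s_{i-1}+s_i).
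\]
By Lemma~\ref{lem:redundant}, the removals of leases closer than $R$ have total weight at least
$Q/R$. With \eqref{eq:rates}, \eqref{eq:driftE} and~\eqref{eq:share}, this yields
\begin{equation}\label{eq:many}
 (\cost_j+\Dr\Phi_j)/\alpha\le2+k-(Y+w'Q)+(1+\eps)\kappa/2 .
\end{equation}
As $Y>0$ and $Q\ge k^2/Y'$, the inequality of arithmetic and geometric means gives
\[
 Y+w'Q\ge2k\sqrt{w'Y/Y'} .
\]

Suppose that $\mu>1$. Then $w'=1/2$ and $\kappa/2=\xi$. Moreover,
$Y\ge s_3+\dots+s_N\ge Y'/2$. Hence $Y+w'Q\ge k$, and the right side of~\eqref{eq:many} is at
most $2+(1+\eps)\xi$.

Suppose that $\mu\le1$, so that $\xi\le1/2$. Let $\nu:=\xi/(1+2\xi)$. Then $\kappa/2=2\nu$ and
$\nu\le\min\{\xi,1/4\}$. The sum $Y_0:=s_2+\dots+s_N$ satisfies $Y_0\le Y$ and
$Y_0\le k(s_2+s_N)$. Therefore
\[
 Y'=2Y_0-s_2-s_N\le(2-1/k)\,Y .
\]
For $k=1$ we obtain $Y+w'Q\ge\sqrt{1+2\xi}\ge1+2\xi/(2+\xi)\ge1+\nu$. For $k\ge2$ we obtain
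$Y+w'Q\ge\sqrt{2k^3/(2k-1)}\ge k+1/4\ge k+\nu$. So the right side of~\eqref{eq:many} is at most
\[
 2-\nu+2(1+\eps)\nu\le2+(1+2\eps)\xi\le(1+\eps)(2+\xi).\qedhere
\]
\end{proof}

This inequality shows that the local search reaches its target quickly.

\begin{lemma}\label{lem:time}
The loop of lines 08--09 ends after $O(\Gamma n|\Fcal|^2/\eps^2)$ steps.
\end{lemma}

\begin{proof}
By~\eqref{eq:rates}, every $j\in S$ has a tight lease within distance $R_j$. Hence $E_j(T)=0$
and
\[
 \Phi(T)\le\sum_{j\in S}R_j\alpha_j|\Fcal|/2\le5L|\Fcal|A/4 .
\]
While $\cost_S(X)>(1+2\eps)A$, summing Lemma~\ref{lem:client} over $S$ gives
$\Dr\Phi<-\eps A$. The weights in the drift add up to at most $3|\Fcal|/d_0$. Some move
therefore lowers $\Phi$ by at least $\eps Ad_0/(3|\Fcal|)$. Since $\Phi\ge0$ and
$L/d_0=\Gamma n/\eps$, the bound follows.
\end{proof}

Next we compare $A$ with the relaxation.

\begin{lemma}\label{lem:pass}
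The candidate recorded for $(\theta,\sigma)$ costs at most
\[
 (1+2\eps)\Bigl(\sigma F+\sum_{j:\,z_j\le\theta}\frac{c_j}{1-z_j}\,C_j\Bigr)+\pi(Z_\theta).
\]
\end{lemma}

\begin{proof}
Let $\beta_{jf}:=(\alpha_j-d(j,f)/\mu_j)_+$, so that $\alpha_j\le\beta_{jf}+d(j,f)/\mu_j$.
Multiply this by $(2+\xi_j)x_{jf}/(1-z_j)$ and sum over $f$. Using
$2+\xi_j\le\sigma(1-z_j)$, $x_{jf}\le y_f$ and $(2+\xi_j)/\mu_j=c_j$, we get
\[
 (2+\xi_j)\alpha_j\le\sigma\sum_fy_f\beta_{jf}+\frac{c_j}{1-z_j}\,C_j .
\]
Now sum over $j\in S$, and apply $\sum_j\beta_{jf}\le\gamma_f$ and the stopping rule in
line~08.
\end{proof}

It remains to choose a distribution over the passes. The scale $2/(1-\theta)$ would leave no
surplus to a client with $z_j=\theta$. We use a slightly larger scale, with a margin that
shrinks as $\theta$ approaches the end of its range.

\begin{lemma}\label{lem:average}
Suppose that $0.9\le\lambda<1$ and $0<\tau\le0.4$ satisfy
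\begin{equation}\label{eq:conditions}
 \frac2\lambda\ln\frac{1-(1-\lambda)\tau}{1-\tau}\le1
 \qquad\text{and}\qquad
 \frac{3\tau}4+\frac1{4\lambda}\ln\frac1{1-\lambda}+0.02\le\Gamma .
\end{equation}
Then the algorithm returns a solution of cost at most $(1+6\eps)L/\tau$.
\end{lemma}

\begin{proof}
For $\theta\in[0,\tau]$, put $\varphi=\varphi(\theta):=\lambda\theta+(1-\lambda)\tau$, which
lies in $[\theta,\tau]$. Let $\sigma(\theta)$ be the least multiple of $\eps$ that is at least
$2/(1-\varphi)+2\eps$. Then $\sigma(\theta)\le4$ and $\sigma(\theta)(1-\theta)\ge2+\eps$.
Rounding $\theta$ down to a member of $\{0\}\cup\{z_j:j\in D\}$ does not change $Z_\theta$. So
the algorithm records a candidate that obeys Lemma~\ref{lem:pass} for
$(\theta,\sigma(\theta))$. We integrate that bound over $[0,\tau]$.

For the leasing cost, the first condition in~\eqref{eq:conditions} gives
\[
 \int_0^\tau\sigma(\theta)\,d\theta
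 \le\frac2\lambda\ln\frac{1-(1-\lambda)\tau}{1-\tau}+3\eps\tau\le1+2\eps .
\]
For the penalty cost, $\int_0^\tau\pi(Z_\theta)\,d\theta\le P$, because $\pi$ is nonnegative.

For the connection cost, fix a client with $z:=z_j<\tau$, and let $\theta\in[z,\tau]$. Its
surplus is at least $\min\{1,\,2(\varphi-z)/(1-\varphi)\}$, so
\[
 c_j\le\max\Bigl\{\frac32,\ \frac34+\frac{1-z}{4(\varphi-z)}\Bigr\}.
\]
The second term is at least $3/4+1/(4\varphi)$. Thus it is the larger one when
$\varphi\le1/3$, and it is always at least $3/2-1/8$. The values of $\theta$ with
$\varphi>1/3$ form a set of measure at most $(0.4-1/3)/0.9=2/27$. We also have
$\varphi(z)-z=(1-\lambda)(\tau-z)$ and $\varphi(\tau)-z=\tau-z$. Hence
\[
 \int_z^\tau\frac{c_j}{1-z}\,d\theta
 \le\frac{3(\tau-z)}{4(1-z)}+\frac1{4\lambda}\ln\frac1{1-\lambda}
   +\frac2{27}\cdot\frac1{8\cdot0.6}\le\Gamma,
\]
by the second condition in~\eqref{eq:conditions}.

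The cheapest candidate costs no more than the average. By~\eqref{eq:Cj}, its cost is at most
\[
 \frac{1+2\eps}\tau\bigl((1+2\eps)F+\Gamma C+\eps L+P\bigr)
 \le\frac{(1+2\eps)(1+3\eps)}\tau\,L\le\frac{1+6\eps}\tau\,L .\qedhere
\]
\end{proof}

For fixed $\Gamma$ and $\eps$ there are $O(n)$ passes. Each solves one linear program and, by
Lemma~\ref{lem:time}, makes polynomially many local steps. So the running time is polynomial.

Take $\Gamma=1$, $\eps=10^{-4}$, $\lambda=0.92$ and $\tau=0.388$. The left sides
in~\eqref{eq:conditions} are $0.9988\ldots$ and $0.9973\ldots$, and
$(1+6\eps)/\tau<2.579$. Together with~\eqref{eq:relax}, this proves our main result.

\begin{theorem}\label{thm:main}
Algorithm \textsc{Threshold-Search}$(1,10^{-4})$ is a deterministic polynomial-time
$2.58$-approximation for \textsc{SPFLe}. The ratio holds against the value of the
relaxation~\eqref{eq:P}.
\end{theorem}

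Alternatively, take $\lambda=1-\eps$ and $\tau=1-e^{-\lambda/2}$. The first condition
in~\eqref{eq:conditions} then holds, and the second holds for an integer
$\Gamma=O(\log(1/\eps))$. Since $1/\tau=\rho^*+O(\eps)$, rescaling $\eps$ and
applying~\eqref{eq:relax} gives the following.

\begin{theorem}\label{thm:bi}
For every fixed $0<\eps\le1/2$, there is a deterministic polynomial-time algorithm for
\textsc{SPFLe} whose output costs at most
\[
 (\rho^*+\eps)\bigl(F(O)+P(O)\bigr)+O(\log(1/\eps))\cdot C(O)
\]
for every solution $O$.
\end{theorem}

\section{Lower Bound}

We now show that $\rho^*$ cannot be improved under assumption~\eqref{eq:three} alone. The way
in which the penalty function hides a good solution is due to Svitkina and
Fleischer~\cite{SF}.

Fix a small rational $\eta>0$ and a large integer $m$. Let $G$ be the Borsuk-type graph on
$V:=\{0,1\}^q$ in which two strings are adjacent if they differ in at least $(1-\eta)q$
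coordinates. For large $q$, every independent set of $G$ has fewer than $\eta|V|$ vertices. To
see this, let $B\subseteq V$ have density at least $\eta$. By the bounded differences
inequality~\cite{McD}, more than half of the cube lies within Hamming distance $\eta q/2$ of
$B$. So some string and its complement both do, and then $B$ contains an edge.

\paragraph{The instance.}
Let $\ell_0:=\lceil e^{-1/2}m\rceil$, let $M\ge m/\eta$ be a multiple of $2m$, and let
$\Lambda\ge4$ be an integer. A \emph{block} consists of the following leases and requests, all
placed on the real line.
\begin{itemize}
\item For $u\in V$ and $1\le i\le M$, a lease $(u,i)$ of price $2m/(M|V|)$ at the point
$\Lambda^{2(i-M)-1}$.
\item For every edge $uv$, every \emph{type} $\ell\in\{\ell_0,\dots,m\}$ and every
$i\in\{\ell,\dots,M\}$, a \emph{request} $(uv,i,\ell)$. It is a group of $\Lambda^{2(M-i)}$
clients at the origin, and it has an instant of its own. The leases available at that instant
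are $(u,i')$ and $(v,i')$ for $i'>i-\ell$.
\end{itemize}
Among three leases with a common instant, two belong to the same vertex, and their
availability sets are nested. So~\eqref{eq:three} holds.

A solution \emph{hits} the request $(uv,i,\ell)$ if it buys $(u,i')$ or $(v,i')$ for some
$i-\ell<i'\le i$. Serving the whole request costs at most $1/\Lambda$ if it is hit, and at
least $\Lambda$ otherwise. The number $J$ of requests in a block does not depend on $\Lambda$.
Given $\Gamma\ge1$, we choose $\Lambda\ge\Gamma J/\eta$. The instance consists of $k^2$ blocks
on disjoint sets of instants, where $k\to\infty$ and all other parameters are fixed.

Put $r_\ell:=2m/\ell-2m/(\ell+1)$ for $\ell_0\le\ell<m$, and $r_m:=2$. The sum of these numbers
is $r:=2m/\ell_0<4$. For a set $Z$ of clients, let $Z^\ell$ be the set of requests of type
$\ell$ that have a client in $Z$. Define
\[
 \pi_0(Z):=k\sum_\ell r_\ell\min\{|Z^\ell|,k\}.
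\]

\paragraph{Under $\pi_0$, every solution is expensive.}
If $|Z^\ell|\ge k$ for all $\ell$, then the penalty is $rk^2$. Otherwise, let $\ell$ be the
least type with $|Z^\ell|<k$. The penalty is at least $(r-2m/\ell)k^2$, and at least $k^2-k$
blocks serve all their requests of type $\ell$.

Consider such a block. If one of these requests is not hit, then the block costs at least
$\Lambda\ge2m/\ell$. If all are hit, take $\lfloor M/\ell\rfloor$ disjoint windows of $\ell$
consecutive indices. In each window, the vertices with no bought lease form an independent set
of $G$. Hence the leases of the block cost at least $(1-\eta)^2\,2m/\ell$. For $k\ge1/\eta$,
every solution therefore costs at least
\begin{equation}\label{eq:no}
 (1-\eta)^3\,rk^2 .
\end{equation}

\paragraph{A hidden solution.}
Independently in each block, draw a uniform coordinate $a\in\{1,\dots,q\}$ and a uniform
residue $\phi$ modulo $2m$. Buy $(u,i)$ whenever $i\equiv\phi+mu_a\pmod{2m}$. These leases
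cost $1$ per block. For an edge $uv$, we have $u_a\ne v_a$ with probability at least $1-\eta$.
In that event, the indices bought at $u$ or $v$ form a uniform residue class modulo $m$. So a
request of type $\ell$ is missed with probability at most $1-\ell/m+\eta$.

Let $H$ be the set of hit requests, let $k_\ell:=(1-\ell/m+2\eta)k$, and define
\[
 \pi_H(Z):=k\sum_\ell r_\ell\min\{|Z^\ell|,\ k,\ |Z^\ell\cap H|+k_\ell\}.
\]
Each minimum is the truncation at $k$ of $|Z^\ell\cap H|+\min\{|Z^\ell\setminus H|,k_\ell\}$.
It is thus a monotone submodular function of $Z^\ell$, and therefore also of $Z$. The same
holds for the terms of $\pi_0$.

Let $O$ buy the leases above and reject the missed requests. Under $\pi_H$,
\begin{equation}\label{eq:yes}
 \frac{F(O)+\Gamma C(O)+P(O)}{k^2}
 \le1+\eta+\sum_\ell r_\ell\Bigl(1-\frac\ell m+2\eta\Bigr)
 \le r-1-\sum_{\ell=\ell_0}^{m-1}\frac2{\ell+1}+9\eta .
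\end{equation}
As $m\to\infty$, we have $r\to2\sqrt e$, and the last sum tends to $1$. So, as $m\to\infty$ and
$\eta\to0$, the ratio between the bounds~\eqref{eq:no} and~\eqref{eq:yes} tends to
$2\sqrt e/(2\sqrt e-2)=\rho^*$.

\paragraph{The oracle does not reveal it.}
Fix $Z$ and $\ell$, and choose $Y\subseteq Z^\ell$ of size $\min\{|Z^\ell|,k\}$. If
$|Y\setminus H|\le k_\ell$, then the terms of type $\ell$ in $\pi_0(Z)$ and $\pi_H(Z)$ agree.
The variable $|Y\setminus H|$ has mean at most $k_\ell-\eta k$. It is a sum of independent
contributions from the blocks, whose ranges are at most $J$ and add up to at most $k$. By
Hoeffding's inequality,
\[
 \Pr[\pi_0(Z)\ne\pi_H(Z)]\le m\exp(-2\eta^2k/J).
\]

The instance has size polynomial in $k$. Take an algorithm that makes polynomially many
queries, fix its random bits, and run it on $\pi_0$. Count its rejected set as one more query.
With probability $1-o(1)$ over $H$, all these queries have the same answers under $\pi_H$. In
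that event the algorithm returns the same solution under $\pi_H$, and this solution costs at
least~\eqref{eq:no}. Averaging over the random bits, some $H$ forces an expected cost of at
least $1-o(1)$ times~\eqref{eq:no}. Comparing with~\eqref{eq:yes} proves the last result.

\begin{theorem}\label{thm:lb}
Fix $\rho<\rho^*$ and $\Gamma\ge1$. No randomized algorithm with polynomially many value
queries has, on every instance satisfying~\eqref{eq:three}, expected cost at most
$\rho\,(F(O)+\Gamma C(O)+P(O))$ for all solutions $O$. This holds even if $\pi$ is monotone and
all points lie on a line. The availability sets in these instances are not required to be
intervals.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AG} B.~M. Anthony and A.~Gupta. Infrastructure leasing problems. In \emph{IPCO}, 2007.

\bibitem{BGH} J.~Byrka, Y.~Guo, Y.~Hu, S.~Li, C.~Wan and Z.~Wang. $k$-Clustering via iterative
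randomized rounding. arXiv:2604.06046, 2026.

\bibitem{CGK} D.~Chakrabarty, E.~Grant and J.~K\"onemann. On column-restricted and priority
covering integer programs. arXiv:1003.1507, 2010.

\bibitem{CKMN} M.~Charikar, S.~Khuller, D.~M. Mount and G.~Narasimhan. Algorithms for facility
location problems with outliers. In \emph{SODA}, 2001.

\bibitem{LSL} M.~S. de Lima, M.~C. San Felice and O.~Lee. Facility leasing with penalties.
arXiv:1610.00575, 2016.

\bibitem{EG} E.~Eisenberg and D.~Gale. Consensus of subjective probabilities: the pari-mutuel
method. \emph{Annals of Mathematical Statistics} 30, 1959.

\bibitem{GLRS} J.~Geunes, R.~Levi, H.~E. Romeijn and D.~B. Shmoys. Approximation algorithms for
supply chain planning and logistics problems with market choice. \emph{Mathematical
Programming} 130, 2011.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and
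Combinatorial Optimization}. Springer, 1988.

\bibitem{GK} S.~Guha and S.~Khuller. Greedy strikes back: improved facility location
algorithms. \emph{Journal of Algorithms} 31, 1999.

\bibitem{HMM} M.~Hajiaghayi, M.~Mahdian and V.~Mirrokni. Metric facility location at the
approximation threshold. arXiv:2611.35229, 2026.

\bibitem{HST} A.~Hayrapetyan, C.~Swamy and \'E.~Tardos. Network design for information
networks. In \emph{SODA}, 2005.

\bibitem{JV} K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location
and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{Journal
of the ACM} 48, 2001.

\bibitem{KMSV} S.~Khanna, R.~Motwani, M.~Sudan and U.~Vazirani. On syntactic versus
computational views of approximability. \emph{SIAM Journal on Computing} 28, 1998.

\bibitem{LDXX} Y.~Li, D.~Du, N.~Xiu and D.~Xu. Improved approximation algorithms for the
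facility location problems with linear/submodular penalties. \emph{Algorithmica} 73, 2015.

\bibitem{Lov} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical
Programming: The State of the Art}. Springer, 1983.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in
Combinatorics}, 1989.

\bibitem{NW} C.~Nagarajan and D.~P. Williamson. Offline and online facility leasing.
\emph{Discrete Optimization} 10, 2013.

\bibitem{OAI} OpenAI. The approximation threshold for metric $k$-median. Preprint,
\url{github.com/openai/math}, 2026.

\bibitem{SF} Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms
and lower bounds. \emph{SIAM Journal on Computing} 40, 2011.

\end{thebibliography}

\end{document}
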